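# A Modified Barrier-Augmented Lagrangian Method with Moving Indices for Semi-Infinite Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb, Polyak, Scheinberg and Yuzefovich proved that a step of their modified barrier-augmented Lagrangian (MBAL) method with a large parameter $k$ reduces the multiplier error by a factor $C/k$. Their theorem concerns finitely many constraints with linearly independent active gradients. We prove this estimate for nonconvex problems with compact families of inequality constraints. The method is extended so that it moves the indices that carry the multipliers; it is unchanged when every family is a single constraint. We assume quadratic growth of the slack away from the active indices, strict complementarity, and a second-order sufficient condition that includes the curvature of the envelope of the constraints. For starting multipliers near one that satisfies these conditions, no constraint qualification is needed and the active indices may form a continuum. Under linear independence the estimate holds on a cone of starting data, and the second-order condition may be replaced by quadratic growth of the objective. All minimizations, including those over the index sets, are assumed exact.

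## 1. Introduction

In this paper we extend the convergence theorem of Goldfarb, Polyak, Scheinberg and Yuzefovich [9] to problems with infinitely many inequality constraints. Their MBAL method applies Polyak's modified barrier [15] to the inequalities and an augmented Lagrangian term to the equalities. Under linear independence, strict complementarity and second-order sufficiency at a solution $(x^*,w^*)$, Theorem 5.1 of [9] shows that a step from a bounded multiplier $w$, with $k$ large, gives

$$|\hat x-x^*|\le \frac Ck\|w-w^*\|,\qquad \|\hat w-w^*\|\le \frac Ck\|w-w^*\|. \tag{1}$$

Two obstacles appear when the constraints are indexed by a continuum. First, the multipliers are measures concentrated at unknown indices, and rescaling weights does not move a measure. Second, the second-order conditions contain an additional curvature term, Kawasaki's envelope-like effect [12]. The MBAL function does not see this term, so $x^*$ may fail to minimize it locally for every $k$, even at the exact multiplier (Section 7).

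One change removes both obstacles. Inside the barrier we replace the constraint function by its Moreau envelope with respect to the index, with the same parameter $k$. The update then rescales each weight as before and moves it to a proximal index.

The main contribution is a proof that this method retains (1). Theorem 5.1 is local in the multiplier. It needs no constraint qualification and no finiteness of the active set, only conditions B1–B3 below: growth of the slack, strict complementarity and second-order sufficiency. Theorem 5.2 assumes linear independence, positive multipliers, and quadratic growth of the slack and of the objective. It gives (1) for $\|w-w^*\|\le\delta k$, provided each active family carries some weight, without the bound on $w$ imposed in [9]. Theorem 5.3 shows that, under additional smoothness in the index, the subproblems near the solution are strongly convex. The price is one global minimization over an index set for each weight whenever the function is evaluated.

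For finitely many constraints, Fernández and Solodov [8] obtained a linear rate for the quadratic augmented Lagrangian under second-order sufficiency alone. Hang and Sarabi [10] and Rockafellar [16] treat composite problems, and Noll [14] treats a smooth augmented Lagrangian for matrix inequalities. These results have finite-dimensional constraint spaces. They apply to a semi-infinite problem only after a reformulation such as local reduction [11]. Local convergence in Banach spaces is studied in [2], and the existence of augmented Lagrange multipliers for semi-infinite problems in [3, 17]. For convex problems, the methods in [4, 19], which only reweight a measure, have sublinear guarantees. We know of no published estimate of the form (1) for general semi-infinite problems with a continuum of active indices.

Several ideas come from earlier work. Chizat [5] combined multiplicative reweighting with motion of the support to obtain linear convergence for nondegenerate convex problems over measures; the underlying geometry is that of [13]. Moreau envelopes in a data variable are used in robust learning [18]. Measuring the distance to the multiplier set, and confining the iterates by summing the steps, follows [8].

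Section 2 states the problem and the assumptions. Sections 3 and 4 describe the function and the method. The convergence results are stated in Section 5 and proved in Section 6. Section 7 contains examples.

## 2. Problem statement and basic assumptions

Let $T$ be the disjoint union of nonempty compact metric spaces $T_1,\dots,T_p$. We write $d$ for the distance and put $d=\infty$ between different $T_i$. The problem is

$$\text{minimize } f_0(x)\quad\text{s.t.}\quad f(x,t)\ge0\ \ (t\in T),\qquad g(x)=0, \tag{2}$$

where $f_0:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^q$ are $C^2$. Derivatives are taken in $x$ unless indicated otherwise, and $|\cdot|$ is the Euclidean norm. We assume that $f$, $\nabla f$ and $\nabla^2f$ are continuous on $\mathbf R^n\times T$. We fix a feasible point $x^*$ and assume that, for $x$ near $x^*$,

$$|\nabla f(x,t)-\nabla f(x,t')|\le\ell\,d(t,t'). \tag{3}$$

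The problem of [9] is the case in which every $T_i$ is a single point.

Let $W$ be the set of pairs $w=(u,v)$, where $v\in\mathbf R^q$ and $u$ is a nonnegative measure on $T$ with finitely many atoms. Thus integrals with respect to $u$ are finite sums. We write $\delta_t$ for the unit mass at $t$. For elements of $W$ and their differences we use the norm

$$\|w\|=\sup\Big\{\int\varphi\,du:\ |\varphi|\le1,\ |\varphi(t)-\varphi(t')|\le d(t,t')\Big\}+|v|.$$

In the setting of [9] the first term is the $l_1$-norm. The Lagrangian is

$$L(x,w)=f_0(x)-\int f(x,t)\,du-v^Tg(x).$$

Put
$$b(t)=f(x^*,t),\quad a(t)=\nabla f(x^*,t),\quad G=\nabla g(x^*),\quad T^*=\{t:b(t)=0\}.$$
Let $T^a$ be the union of the $T_i$ that meet $T^*$, and let $T^0=T\setminus T^a$. Set $\rho(t)=d(t,T^*)$ on $T^a$ and $\rho=1$ on $T^0$.

The set $W^*$ of Lagrange multipliers consists of the $w\in W$ such that $u$ is carried by $T^*$ and $\nabla L(x^*,w)=0$. We assume that it is nonempty and fix

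$$w^*=(u^*,v^*)\in W^*,\qquad u^*=\sum_{j=1}^r\lambda_j\delta_{t_j},$$

with distinct $t_j$ and $\lambda_j>0$. Let $V$ be the span of $a(t_1),\dots,a(t_r)$ and the rows of $G$. Let $P$ be the orthogonal projector onto $V$, and put $Y=V^\perp$ and $H=\nabla^2L(x^*,w^*)$.

For $t\in T^*$ and $R>0$ define

$$\omega_R(t,y)=\min\{b(t')+(a(t')-a(t))^Ty:\ d(t',t)\le R|y|\}. \tag{4}$$

This quantity is nonincreasing in $R$ and lies in $[-\ell R|y|^2,0]$. The curvature term is

$$\sigma(y)=\sup_{R>0}\ \liminf_{\epsilon\downarrow0,\ T^*\ni\bar t_j\to t_j}\ \Big(-\frac2{\epsilon^2}\sum_{j=1}^r\lambda_j\,\omega_R(\bar t_j,\epsilon y)\Big)\ \ge0. \tag{5}$$

Our basic assumptions are the following.

- **B1. Growth of the slack.** There is $\beta>0$ such that $b(t)\ge\beta\rho(t)^2$ on $T^a$.
- **B2. Strict complementarity.** $a(t)\in V$ for every $t\in T^*$.
- **B3. Second-order sufficiency.** $y^THy+\sigma(y)>0$ for every nonzero $y\in Y$.

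If every $T_i$ is a point, B1 is void and $\sigma=0$, so the hypotheses of [9] imply B1–B3. Each of the next two assumptions is used in one theorem only.

- **A1.** $T^*=\{t_1,\dots,t_r\}$, and the vectors $a(t_j)$ together with the rows of $G$ are linearly independent.
- **A2.** Each $T_i$ is a subset of a Euclidean space, with the Euclidean distance. Each $\bar t\in T^*$ is either *sharp*, meaning that $b(t)\ge\mu\,d(t,\bar t)$ near $\bar t$ for some $\mu>0$, or has a neighborhood in $T$ that is a smooth submanifold without boundary on which $f$ is $C^3$ in $(x,t)$.

Under A2 the term $\sigma$ takes its familiar form (cf. [1, 11]). At a sharp point $\omega_R=0$ for small $y$. At any other $t_j$, let $Q_j\succeq0$ be the Hessian of $b$ and $A_j$ the Jacobian of $a$ in a chart. The gradient of $b$ vanishes at all points of $T^*$ in the chart, so Taylor's formula in (4) gives

$$\sigma(y)=\sum_j\lambda_j\sup_h\{-h^TQ_jh-2y^TA_jh\}=\sup_{\alpha>0}\,y^TS_\alpha y, \tag{6}$$

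where $S_\alpha=\sum_j\lambda_jA_j(Q_j+\alpha I)^{-1}A_j^T$ and sharp points are omitted from the sums.

## 3. The modified barrier-augmented Lagrangian function

For $k>0$ let

$$f_k(x,t)=\min_{\tau\in T}\Big\{f(x,\tau)+\frac{d(t,\tau)^2}{k}\Big\},\qquad\theta(x,t)=kf_k(x,t)+1, \tag{7}$$

and let $M_k(x,t)$ be the set of minimizers in (7). We define

$$F(x,w,k)=f_0(x)-\frac1k\int\ln\theta(x,t)\,du-v^Tg(x)+\frac k2|g(x)|^2 \tag{8}$$

if $\theta(x,t)>0$ at every atom of $u$, and $F=\infty$ otherwise. This function is lower semicontinuous in $x$ and finite at $x^*$. Hence it attains its minimum on every closed ball centered at $x^*$. The following properties are immediate.

**(P1)** $f_k\le f$ and $\min_{T_i}f_k(x,\cdot)=\min_{T_i}f(x,\cdot)$. Thus $f_k$ and $f$ define the same feasible set.

**(P2)** For $t\in T^*$ we have $M_k(x^*,t)=\{t\}$ and $\theta(x^*,t)=1$. Thus $F(x^*,w^*,k)=f_0(x^*)$.

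**(P3)** If $F(x,w,k)<\infty$ and $u(T_i)>0$, then $f(x,\cdot)>-(1+(\operatorname{diam}T_i)^2)/k$ on $T_i$.

By P3, a single atom provides a barrier for a whole family of constraints.

## 4. The modified barrier-augmented Lagrangian method

Let $\hat x$ be a local minimizer of $F(\cdot,w,k)$ with finite value. For each atom $t$ of $u$ choose finitely many points $\tau\in M_k(\hat x,t)$ and weights $\gamma(t,\tau)\ge0$ with

$$\sum_\tau\gamma(t,\tau)=\frac{u(\{t\})}{\theta(\hat x,t)}. \tag{9}$$

We call $\hat w=(\hat u,\hat v)$ an *update* of $w$ at $\hat x$ if

$$\hat u=\sum_{t,\tau}\gamma(t,\tau)\,\delta_\tau,\qquad\hat v=v-kg(\hat x),\qquad\nabla L(\hat x,\hat w)=0. \tag{10}$$

An update always exists. Near $\hat x$, the function $F$ is the maximum of a compact family of smooth functions, one for each choice of an index $\tau\in T_i$ for every atom $t\in T_i$. By Danskin's theorem (see [1]), zero is a convex combination of the gradients at $\hat x$ of the functions that attain this maximum. That is (9)–(10).

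If every $M_k(\hat x,t)$ is a singleton, the update is explicit: the weight at $t$ is divided by $\theta(\hat x,t)$ and moved to the proximal index. Otherwise an atom may split. A basic solution of the linear equations for $\gamma$ adds at most $n$ atoms.

Given a closed ball $B$, the $s$-th iteration of the method is as follows.

*Given $w^s\in W$ and $k^s>0$, let $x^{s+1}$ minimize $F(\cdot,w^s,k^s)$ over $B$, and let $w^{s+1}$ be an update of $w^s$ at $x^{s+1}$.*

The ball only selects minimizers near $x^*$, which will be shown to lie in its interior. If every $T_i$ is a point, then $f_k=f$, and (8)–(10) are the function and the update of [9].

## 5. Convergence results

**Theorem 5.1.** *Suppose that B1–B3 hold. There are a closed ball $B$ centered at $x^*$ and positive numbers $k_0,\delta,C$ with the following property. If $k\ge k_0$, $w\in W$ and $\|w-w^*\|\le\delta$, then every minimizer $\hat x$ of $F(\cdot,w,k)$ over $B$ is interior to $B$, and every update $\hat w$ at $\hat x$ satisfies*

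$$|\hat x-x^*|+\operatorname{dist}(\hat w,W^*)\le\frac Ck\operatorname{dist}(w,W^*),\qquad\|\hat w-w\|\le C\operatorname{dist}(w,W^*). \tag{11}$$

For the next result, define the truncated cone

$$D(\delta,k_0)=\{(w,k):\ w\in W,\ k\ge k_0,\ \|w-w^*\|\le\delta k,\ u(T_i)>0\text{ for all }T_i\subset T^a\}.$$

**Theorem 5.2.** *Suppose that A1 and B1 hold and that, for some $\mu>0$,*

$$f_0(x)\ge f_0(x^*)+\mu|x-x^*|^2\quad\text{for all feasible $x$ near }x^*. \tag{12}$$

*Then B2 and B3 hold and $W^*=\{w^*\}$. Moreover, there are a closed ball $B$ centered at $x^*$ and positive numbers $k_0,\delta,C$ such that the following statements are true for all $(w,k)\in D(\delta,k_0)$.*

*(i) Every minimizer $\hat x$ of $F(\cdot,w,k)$ over $B$ is interior to $B$, and (1) holds for every update $\hat w$ at $\hat x$.*

*(ii) Suppose also that $x^*$ is the only global solution of (2), that $\{x:\min_Tf(x,\cdot)\ge-\alpha\}$ is bounded for some $\alpha>0$, and that $u(T_i)>0$ for all $i$. Then the minimizers over $B$ are exactly the minimizers over $\mathbf R^n$.*

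**Theorem 5.3.** *Suppose that B1–B3 and A2 hold. The constants of Theorem 5.1 and numbers $\eta,\mu>0$ can be chosen so that the following is true for $(w,k)$ as in that theorem, provided all atoms of $u$ in $T^a$ lie within distance $\eta$ of $T^*$.*

*The function $F(\cdot,w,k)$ is strongly convex with modulus $\mu$ on the ball $|x-x^*|<\eta/k$. The minimizer $\hat x$ is unique and lies in this ball, and no atom in $T^a$ splits. If in addition every $T_i\subset T^0$ is a point, then $F$ is $C^2$ on this ball and $\mu I\preceq\nabla^2F\preceq CkI$ there.*

Before giving the proofs we note some consequences.

In Theorem 5.1, take $k^s\ge\max\{k_0,2C\}$ and $\|w^0-w^*\|\le\delta/(1+2C)$. By induction, the distance to $W^*$ is at least halved at each step, the steps have total length at most $2C\|w^0-w^*\|$, and all iterates stay within $\delta$ of $w^*$. Hence $\operatorname{dist}(w^s,W^*)\to0$ Q-linearly with ratio $C/k$ when $k^s=k$, and Q-superlinearly when $k^s\to\infty$. The points $x^s$ converge to $x^*$ at the corresponding R-rate. The sequence $w^s$ is Cauchy, and its limit is a Lagrange multiplier in the space of Borel measures.

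Under the hypotheses of Theorem 5.2 the method converges from every $w^0$ that gives positive mass to each $T_i$, if the fixed parameter $k$ is large enough. One arbitrarily placed atom per family suffices, and the number and location of the active indices need not be known. This theorem does not follow from [9] by local reduction, because the reduced constraints need not be twice differentiable.

The proviso in Theorem 5.3 holds automatically after the first step if $k_0$ is large, by Lemma 6.1 below. Thus the subproblems can be smooth near their solutions, with condition number $O(k)$, even when $\min_Tf(x,\cdot)$ is not differentiable at $x^*$. We do not claim uniqueness of $\hat x$ outside the setting of Theorem 5.3.

## 6. Proof of Theorems 5.1–5.3

The proof in [9] rests on the implicit function theorem, which is not available here. We compare values of $F$ instead. Comparing $\hat x$ with $x^*$ bounds $P(\hat x-x^*)$. Comparing $\hat x$ with $x^*+P(\hat x-x^*)$ then bounds the remaining component. Lemma 6.4 provides both comparisons.

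Below, $C$ and $\mu$ denote positive constants that depend only on the problem and on $(x^*,w^*)$ and may change from line to line. We take $k\ge\max\{1,2/\beta\}$. Except in the proof of Theorem 5.2(ii), all points lie in a fixed ball about $x^*$ on which (3) holds and $f(x,t)\ge\mu$ for $t\in T^0$. On this ball

$$|f(x,t)-b(t)-f(x,t')+b(t')|\le\ell\,|x-x^*|\,d(t,t') \tag{13}$$

for $t,t'$ in the same family, and

$$\mu k\le\theta(x,t)\le Ck,\qquad|\ln\theta(x,t)-\ln\theta(x',t)|\le C|x-x'|\qquad(t\in T^0). \tag{14}$$

**Lemma 6.1.** *Assume B1. Let $t\in T^a$, $\tau\in M_k(x,t)$ and $\xi=\rho(t)+k|x-x^*|$. Then $\theta(x,t)\ge1-Ck|x-x^*|$, and*

$$d(t,\tau)\le C\xi,\qquad\rho(\tau)\le C\xi/k,\qquad|\theta(x,t)-1|\le C\xi. \tag{15}$$

*Proof.* Put $e=x-x^*$ and $\Delta=d(t,\tau)$. Compare $\tau$ in (7) with a point of $T^*$ nearest to $t$. By (13),
$$\Delta^2\le\rho(t)^2+k\ell|e|(\Delta+\rho(t)),$$
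so $\Delta\le\rho(t)+k\ell|e|$. The same comparison gives $\theta-1\le Ck|e|+\rho(t)^2$, and $\rho$ is bounded. Since $b\ge0$, we also have $\theta-1\ge-Ck|e|$.

Now compare $\tau$ with a point of $T^*$ nearest to $\tau$. That point is within $\Delta+\rho(\tau)$ of $t$, so

$$kb(\tau)\le\big(k\ell|e|+2\Delta+\rho(\tau)\big)\rho(\tau). \tag{16}$$

By B1 and $k\beta\ge2$, this gives $\rho(\tau)\le(2/\beta)(\ell|e|+2\Delta/k)\le C\xi/k$. □

We measure the multiplier error by

$$E(w)=\int\rho\,du+|\nabla L(x^*,w)|.$$

**Lemma 6.2.** *Assume B2. For $w\in W$ near $w^*$ we have $\mu E(w)\le\operatorname{dist}(w,W^*)\le CE(w)$.*

*Proof.* The functions $\rho$ and $a$ are bounded and Lipschitz. Hence $E$ is Lipschitz, and it vanishes on $W^*$. This gives the first inequality.

For the second, move every atom of $u$ in $T^a$ to a nearest point of $T^*$ and delete the others. The result $\bar w=(\bar u,v)$ satisfies $\|\bar w-w\|\le E(w)$. The vector $\nabla L(x^*,\bar w)$ has norm at most $CE(w)$. It lies in $V$, by B2 and because $\nabla f_0(x^*)\in V$.

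The matrix $N=\int aa^Td\bar u+G^TG$ maps $V$ into itself. It is uniformly positive definite on $V$ for $w$ near $w^*$. Choose $h\in V$ with $Nh=\nabla L(x^*,\bar w)$. Then $|h|\le CE(w)$, and $((1+a^Th)\bar u,\ v+Gh)$ is an element of $W^*$ within $CE(w)$ of $w$. □

**Lemma 6.3.** *Assume B3. There are positive numbers $R,\mu_0,C_0,\eta_0$ such that*

$$\frac12y^T\nabla^2L(x^*,\bar w)y-\int\omega_R(t,y)\,d\bar u\ \ge\ \mu_0|y|^2-C_0|Py|^2 \tag{17}$$

*whenever $|y|\le\eta_0$, $\bar w\in W$, $\|\bar w-w^*\|\le\eta_0$ and $\bar u$ is carried by $T^*$. The inequality persists when $R$ is increased.*

*Proof.* Otherwise, for every integer $\nu\ge1$, (17) fails at some $y_\nu\ne0$ and $\bar w_\nu$ with $R=C_0=\nu$ and $\mu_0=\eta_0=1/\nu$. Put $\epsilon_\nu=|y_\nu|$ and pass to a subsequence with $y_\nu/\epsilon_\nu\to y$. Convergence in our norm implies weak convergence of these measures, so $\nabla^2L(x^*,\bar w_\nu)\to H$. Since $\omega_\nu\le0$, we get $\nu|Py_\nu|^2\le C\epsilon_\nu^2$. Thus $y$ is a unit vector in $Y$.

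Fix $R$. For large $\nu$ the balls of radius $\nu^{-1/2}$ about the $t_j$ are disjoint. The test function $(\nu^{-1/2}-d(\cdot,t_j))_+$ shows that the $j$-th ball has $\bar u_\nu$-mass at least $\lambda_j-\nu^{-1/2}$. Let $\bar t_j^\nu$ be an atom in this ball at which $\omega_R(\cdot,y_\nu)$ is largest. For $\nu\ge R$ we have $\omega_\nu\le\omega_R\le0$, and

$$|\omega_R(t,y_\nu)-\omega_R(t,\epsilon_\nu y)|\le\ell R\epsilon_\nu|y_\nu-\epsilon_\nu y|=o(\epsilon_\nu^2).$$

Therefore

$$-\int\omega_\nu(t,y_\nu)\,d\bar u_\nu\ge-\sum_j\lambda_j\,\omega_R(\bar t_j^\nu,\epsilon_\nu y)-o(\epsilon_\nu^2).$$

Insert this in the failed inequality, divide by $\epsilon_\nu^2$, let $\nu\to\infty$, and take the supremum over $R$. We obtain $y^THy+\sigma(y)\le0$, contrary to B3. □

Put $\psi(\alpha)=\min\{k\alpha^2,|\alpha|\}$.

**Lemma 6.4.** *Assume B1–B3. There are positive numbers $\eta_1,k_1$ with the following property. Let $k\ge k_1$, let $w\in W$, and suppose that $\|w-w^*\|$, $k|z|$ and $|y|$ are at most $\eta_1$. Put $\mathcal E=E(w)+k|z|$. Then*

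$$F(x^*+z+y,w,k)-F(x^*+z,w,k)\ \ge\ \mu|y|^2+\mu\,\psi(|Py|)-C\mathcal E\Big(|Py|+\frac{|y|}k\Big). \tag{18}$$

*Proof.* Put $x^\circ=x^*+z$, $x=x^\circ+y$, $\theta^\circ=\theta(x^\circ,\cdot)$ and $\xi(t)=\rho(t)+k|z|$. Let $\omega=\omega_R$, with $R$ from Lemma 6.3. The symbol $o(1)$ denotes quantities that tend to zero uniformly as $\eta_1\to0$ and $k_1\to\infty$.

By Lemma 6.1, $1/2\le\theta^\circ\le C$ on $T^a$ if $\eta_1$ is small. Together with (14) this shows that $F$ is finite at $x^\circ$. We may assume that it is finite at $x$.

*Step 1: an auxiliary multiplier.* For each atom $t\in T^a$ choose $\tau\in M_k(x^\circ,t)$ and a point $\bar t\in T^*$ nearest to $\tau$. Let $\bar u$ be the measure obtained by placing the mass $u(\{t\})/\theta^\circ(t)$ at $\bar t$, and put $\bar v=v-kg(x^\circ)$. By (15),
$$\|\bar w-w\|\le C\int\xi\,du+Ck|z|\le C\mathcal E .$$
Hence $\|\bar w-w^*\|\le C\eta_1$, and (17) applies to $\bar w$. Also $\nabla L(x^*,\bar w)$ lies in $V$ and has norm at most $C\mathcal E$.

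*Step 2: the change in $f_k$.* We claim that, for each atom $t\in T^a$, the difference $f_k(x,t)-f_k(x^\circ,t)$ is at most

$$\zeta(t):=a(\bar t)^Ty+\frac12y^T\nabla^2f(x^*,\bar t)y+\omega(\bar t,y)+o(1)|y|^2+C\xi(t)\frac{|y|}k. \tag{19}$$

Note that $|z|\le\xi/k$ and $d(\tau,\bar t)\le C\xi/k$.

Suppose first that $|y|\le\xi/k$. Using $\tau$ as a trial index at $x$, we bound the difference by
$$f(x,\tau)-f(x^\circ,\tau)\le a(\tau)^Ty+C(|z|+|y|)|y|\le a(\bar t)^Ty+C\xi|y|/k.$$
The remaining terms of (19) are $O(|y|^2)$, and $|y|^2\le\xi|y|/k$. So the claim holds in this case.

Suppose next that $|y|>\xi/k$. Use as a trial index a point $t'$ that attains $\omega(\bar t,y)$. Then $d(t',\tau)\le C|y|$. By (15), (13) and Taylor's formula, respectively,

$$\begin{aligned}
k^{-1}\big(d(t,t')^2-d(t,\tau)^2\big)&\le C\xi|y|/k+C|y|^2/k,\\
f(x^\circ,t')-f(x^\circ,\tau)&\le b(t')+C|z||y|,\\
f(x,t')-f(x^\circ,t')&\le a(t')^Ty+\tfrac12y^T\nabla^2f(x^*,\bar t)y+C|z||y|+o(1)|y|^2.
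\end{aligned}$$

Since $b(t')+a(t')^Ty=a(\bar t)^Ty+\omega(\bar t,y)$, adding these inequalities proves the claim.

*Step 3: the change in $F$.* For $\alpha>-1$ we have $\alpha-\ln(1+\alpha)\ge\frac14\min\{\alpha^2,|\alpha|\}$. By Step 2, $0<\theta(x,t)/\theta^\circ\le1+k\zeta/\theta^\circ$. Hence, for every sufficiently small constant $c>0$,

$$-\frac1k\ln\frac{\theta(x,t)}{\theta^\circ(t)}\ge\frac{-\zeta(t)+c\,\psi(\zeta(t))}{\theta^\circ(t)}.$$

By (14), the atoms in $T^0$ change $F$ by at most $C\mathcal E|y|/k$. With $\Delta g=g(x)-g(x^\circ)$, the equality terms change by exactly $-\bar v^T\Delta g+\frac k2|\Delta g|^2$.

Expand $f_0(x)-f_0(x^\circ)$ and $\Delta g$ to second order, using derivatives at $x^*$. The errors are at most $C|z||y|+o(1)|y|^2$. The linear terms add up to $\nabla L(x^*,\bar w)^Ty\ge-C\mathcal E|Py|$. The second-order terms add up to the left side of (17). Thus

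$$F(x,w,k)-F(x^\circ,w,k)\ge(\mu_0-o(1))|y|^2-C_0|Py|^2+c\,\Pi-C\mathcal E\Big(|Py|+\frac{|y|}k\Big), \tag{20}$$

where $\Pi=\int_{T^a}\psi(\zeta)\,du/\theta^\circ+\psi(|\Delta g|)$.

*Step 4: a lower bound for $\Pi$.* By the definition of $V$, one of the numbers $|Gy|$, $|a(t_j)^Ty|$ is at least $2\mu_1|Py|$, where $\mu_1>0$ is a constant. Suppose it is $|a(t_j)^Ty|$. By B2, $a(t)^Ty=a(t)^TPy$ on $T^*$. So $|a(t)^Ty|\ge\mu_1|Py|$ for $t\in T^*$ within distance $\mu_1/\ell$ of $t_j$. These points have $\bar u$-mass at least $\lambda_j/2$ if $\eta_1$ is small. In either case,

$$\int\psi(a^Ty)\,d\bar u+\psi(|Gy|)\ge\mu\,\psi(|Py|).$$

Considering separately the cases $|\alpha'|\ge|\alpha|/2$ and $|\alpha'|<|\alpha|/2$ gives $\psi(\alpha)\le4\psi(\alpha')+2|\alpha-\alpha'|$. Apply this to the pairs $(a(\bar t)^Ty,\zeta(t))$ and $(|Gy|,|\Delta g|)$. We obtain

$$\Pi\ge\mu\,\psi(|Py|)-C|y|^2-C\mathcal E|y|/k. \tag{21}$$

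Fix $c$ so small that $cC\le\mu_0/4$ for the constant $C$ in (21). Since
$$|Py|^2\le\max\{1/k_1,\eta_1\}\,\psi(|Py|),$$
inequalities (20) and (21) give (18) for small $\eta_1$ and large $k_1$. □

**Proof of Theorem 5.1.** Let $B$ have radius $\eta_1$. Put $e=\hat x-x^*$ and $E=E(w)$, so that $E\le C\delta$.

Apply (18) with $z=0$ and $y=e$. Its left side is nonpositive, and $CE|e|/k-\mu|e|^2\le CE^2/k^2$. Hence $\alpha=k|Pe|$ satisfies

$$\min\{\alpha^2,\alpha\}\le CE\alpha+CE^2.$$

For small $\delta$ this excludes $\alpha>1$ and then gives $k|Pe|\le CE\le\eta_1$.

We may therefore apply (18) again, with $z=Pe$ and $y=e-Pe$. Since $x^*+Pe\in B$, the left side is again nonpositive. Now $Py=0$ and $\mathcal E\le CE$, so $|y|\le CE/k$. Consequently $|e|\le CE/k$, and $\hat x$ is interior to $B$ for small $\delta$.

Use Lemma 6.1 at $\hat x$. There $\theta\ge1/2$ on $T^a$, and $\int\xi\,du\le CE$. From (9), (10), (14) and (15) we get

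$$\|\hat w-w\|\le CE,\qquad\int\rho\,d\hat u\le CE/k.$$

In particular $\hat w$ is bounded. Then $\nabla L(\hat x,\hat w)=0$ gives $|\nabla L(x^*,\hat w)|\le C|e|$. Thus $E(\hat w)\le CE/k$, and (11) follows from Lemma 6.2. □

**Proof of Theorem 5.2.** A1 implies B2 and $W^*=\{w^*\}$.

*Step 1: the reduced constraints.* The compact sets $N_j=\{t\in T^a:d(t,t_j)=\rho(t)\}$ cover $T^a$, and $N_j$ is a neighborhood of $t_j$. Define

$$m_j(x)=\min_{N_j}f(x,\cdot),\qquad\Gamma=(m_1,\dots,m_r,g),\qquad\pi^*=(\lambda,v^*),\qquad\Lambda=f_0-\pi^{*T}\Gamma.$$

By B1 and (13), the minimum $m_j(x^*+e)$ is attained within distance $\ell|e|/\beta$ of $t_j$. So for fixed $R\ge\ell/\beta$, Taylor's formula gives
$$m_j(x^*+e)=f(x^*+e,t_j)+\omega_R(t_j,e)+o(|e|^2).$$
It follows that

$$\Lambda(x^*+e)=f_0(x^*)+\frac12e^THe-\sum_j\lambda_j\omega_R(t_j,e)+o(|e|^2). \tag{22}$$

It also follows that $\Gamma(x^*+e)=Je+O(|e|^2)$, where the rows of $J$ are the $a(t_j)^T$ and the rows of $G$.

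The minimizing indices tend to $t_j$ as $x\to x^*$. Hence $\Gamma$ and $\Lambda$ are strictly differentiable at $x^*$, with derivatives $J$ and $0$. Since $J$ is surjective, the Lyusternik–Graves theorem [7] applies: for $x$ near $x^*$ and $\Gamma'$ near $0$ there is $x'$ with

$$\Gamma(x')=\Gamma',\qquad|x'-x|\le C|\Gamma'-\Gamma(x)|. \tag{23}$$

Let $0\ne y\in Y$. By (23) there are points $x_\epsilon=x^*+\epsilon y+O(\epsilon^2)$ with $\Gamma(x_\epsilon)=0$. They are feasible, and $\Lambda(x^*+\epsilon y)=f_0(x_\epsilon)+o(\epsilon^2)$. Now (12) and (22) give B3.

Apply Lemma 6.3 with $\bar w=w^*$, and use (22) and $|Pe|\le C(|\Gamma(x^*+e)|+|e|^2)$. On a small ball $B$ we obtain

$$f_0(x)\ge f_0(x^*)+\pi^{*T}\Gamma(x)+\mu|x-x^*|^2-C|\Gamma(x)|^2. \tag{24}$$

For $t\in T^a$ we also have

$$\Big|f_k(x,t)-\min_j\Big\{m_j(x)+\frac{d(t,t_j)^2}k\Big\}\Big|\le\frac Ck\Big(|x-x^*|+\frac1k\Big). \tag{25}$$

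To bound $f_k$ from above, use the index that attains $m_j(x)$ as a trial index. To bound it from below, note that by (15) any $\tau\in M_k(x,t)$ lies in some $N_j$ within $C(|x-x^*|+1/k)$ of $t_j$.

*Step 2: the size of $\Gamma(\hat x)$.* Put $\epsilon=(1+\|w\|)/k$, $e=\hat x-x^*$ and $\hat\Gamma=\Gamma(\hat x)$. We first choose $B$ small. We then make $\epsilon$ as small as needed on $D(\delta,k_0)$ by the choice of $\delta$ and $k_0$.

By (23) there is $\bar x\in B$ with $m_j(\bar x)=\epsilon$ for all $j$, $g(\bar x)=v/k$ and $|\bar x-x^*|\le C\epsilon$. On $T^a$ we have $\theta(\bar x,t)\ge k\epsilon\ge1$ and $\theta(\hat x,t)\le C+k|\hat\Gamma|$. Complete the square in the equality terms and use (14) on $T^0$. The inequality $F(\hat x,w,k)\le F(\bar x,w,k)$ then gives

$$f_0(\hat x)+\frac k2\Big|g(\hat x)-\frac vk\Big|^2\le f_0(x^*)+C\epsilon+\epsilon\ln\Big(1+\frac{|\hat\Gamma|}\epsilon\Big). \tag{26}$$

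Let $\lambda_0=\min\{1,\lambda_1,\dots,\lambda_r\}$. By P3, $m_j(\hat x)\ge-C/k$, so $\lambda^Tm(\hat x)\ge\lambda_0|m(\hat x)|-C\epsilon$. Also
$$\frac k2\Big|g(\hat x)-\frac vk\Big|^2\ge(|v^*|+\lambda_0)|g(\hat x)|-C\epsilon.$$
For small $B$, the term $C|\hat\Gamma|^2$ in (24) is at most $\lambda_0|\hat\Gamma|/2$. Hence (24) and (26) yield

$$\frac{\lambda_0}2\,\frac{|\hat\Gamma|}\epsilon\le C+\ln\Big(1+\frac{|\hat\Gamma|}\epsilon\Big).$$

Therefore $|\hat\Gamma|\le C\epsilon$.

*Step 3: the size of $e$.* For $0\le h\le\epsilon$, (23) gives $x^\circ\in B$ with
$$m_j(x^\circ)=m_j(\hat x)+h\ \text{ for all }j,\qquad g(x^\circ)=g(\hat x),\qquad|x^\circ-x^*|\le C\epsilon.$$
By (25),
$$f_k(x^\circ,t)-f_k(\hat x,t)\ge h-C_1\epsilon(|e|+\epsilon)\qquad(t\in T^a),$$
where $C_1$ does not depend on $h$ or on the radius of $B$. Take $h=C_1\epsilon(|e|+\epsilon)$, which is at most $\epsilon$ for small $B$ and $\epsilon$.

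With this choice the barrier terms from $T^a$ are no larger at $x^\circ$ than at $\hat x$. The equality terms agree. By (14), the terms from $T^0$ differ by at most $C\epsilon(|e|+\epsilon)$. The minimality of $\hat x$ and (22) now give

$$f_0(\hat x)\le f_0(x^\circ)+C\epsilon(|e|+\epsilon)\le f_0(x^*)+\pi^{*T}\hat\Gamma+C\epsilon(|e|+\epsilon).$$

By (24), $|e|^2\le C\epsilon(|e|+\epsilon)$. So $|e|\le C\epsilon$, and $\hat x$ is interior to $B$.

*Step 4: the multipliers.* By (14), $\hat u(T^0)\le C\epsilon$. By (15), every other atom of $\hat u$ lies within $C\epsilon$ of some $t_j$. Let $\hat\lambda_j$ be the mass near $t_j$ and put $\hat\pi=(\hat\lambda,\hat v)$. From $\nabla L(\hat x,\hat w)=0$ we get

$$|J^T(\hat\pi-\pi^*)|\le C\epsilon\,(1+|\hat\pi-\pi^*|).$$

By A1, $|\hat\pi-\pi^*|\le C\epsilon$ for small $\epsilon$. Hence $\|\hat w-w^*\|\le C\epsilon$.

If $w$ lies outside the neighborhood of $w^*$ given by Theorem 5.1, then $\epsilon\le C\|w-w^*\|/k$, and (1) follows. If $w$ lies inside it, (1) follows from (11). Indeed, we may take $B$ inside the ball of Theorem 5.1, and by (11) the two balls have the same minimizers when $k_0$ is large. This proves (i).

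*Step 5: global minimality.* Under the hypotheses of (ii), let $x\in\mathbf R^n$ satisfy $F(x,w,k)\le F(\bar x,w,k)$. By P3, $f(x,\cdot)\ge-C/k$ on $T$. So for large $k$ the point $x$ lies in a fixed bounded set, and $\theta(x,t)\le Ck$. As in (26),

$$f_0(x)+\frac k2\Big|g(x)-\frac vk\Big|^2\le f_0(x^*)+C\epsilon+\epsilon\ln(C/\epsilon).$$

As $\epsilon\to0$ we have $k\to\infty$ and $v/k\to0$. Every cluster point of such points $x$ is therefore feasible with objective value at most $f_0(x^*)$, and so equals $x^*$. Hence all such points lie in $B$ when $\epsilon$ is small. This proves (ii). □

**Proof of Theorem 5.3.** Take $\delta\le\eta$ and $|x-x^*|<\eta/k$. Let $t\in T^a$ be an atom. By (15), $|\theta(x,t)-1|\le C\eta$, and every $\tau\in M_k(x,t)$ satisfies $d(t,\tau)\le C\eta$ and $\rho(\tau)\le C\eta/k$. Cover $T^*$ by finitely many neighborhoods of the two kinds in A2. Near a sharp point, (16) forces $\tau$ to equal that point when $\eta$ is small.

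Otherwise work in a chart, and put $\Phi=kf(x,\cdot)+d(t,\cdot)^2$. Since $f$ is $C^3$, the remainder

$$f(x,\tau+h)-f(x,\tau)-\nabla_\tau f(x,\tau)^Th$$

is Lipschitz in $(x,\tau)$ with constant $C|h|^2$. At $(x^*,\bar\tau)$ with $\bar\tau\in T^*$ it equals $b(\bar\tau+h)\ge0$. At our point $(x,\tau)$ it is therefore at least $-C\eta|h|^2/k$.

The function $d(t,\cdot)^2$ is uniformly strongly convex in the chart near $t$, and $\nabla_\tau\Phi(\tau)=0$. So for small $\eta$,
$$\Phi(\tau+h)\ge\Phi(\tau)+\mu|h|^2$$
on a neighborhood of $\tau$ that contains $M_k(x,t)$. Thus $\tau$ is unique and $\nabla_\tau^2\Phi(\tau)\succeq\mu I$. By the implicit function theorem, $f_k(\cdot,t)$ is $C^2$, with

$$\nabla f_k=\nabla f(x,\tau),\qquad\nabla^2f_k=\nabla^2f(x,\tau)-Z,\qquad Z=\nabla^2_{x\tau}f\,\big(k^{-1}\nabla^2_\tau\Phi\big)^{-1}\nabla^2_{\tau x}f.$$

Here $0\preceq Z\preceq CkI$. Near sharp points the same formulas hold with $Z=0$.

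Let $F_a$ be $F$ without the terms from $T^0$. Then

$$\nabla^2F_a=\nabla^2f_0-\sum_l(v_l-kg_l)\nabla^2g_l+\int_{T^a}\frac{Z-\nabla^2f(x,\tau)}\theta\,du+k\Big(\int_{T^a}\frac{\nabla f_k\nabla f_k^T}{\theta^2}\,du+\nabla g^T\nabla g\Big).$$

In particular $\nabla^2F_a\preceq CkI$.

By B3, (6), the monotonicity of $S_\alpha$ and the compactness of the unit sphere of $Y$, the matrix $H+S_\alpha$ is positive definite on $Y$ for some $\alpha>0$. Debreu's lemma [6] says that a form that is positive definite on the kernel of a positive semidefinite form becomes positive definite after a large multiple of the latter is added. So for some $\kappa>0$,

$$K=H+S_\alpha+\kappa\Big(\sum_j\lambda_ja(t_j)a(t_j)^T+G^TG\Big)\succ0.$$

The atoms within $\sqrt\eta$ of $t_j$ have mass at least $\lambda_j-\sqrt\eta$. If $t_j$ is not sharp, then for these atoms $k^{-1}\nabla_\tau^2\Phi\to Q_j$ and $\nabla_{x\tau}^2f\to A_j$, uniformly as $\eta\to0$ and $k\to\infty$. Hence
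$$Z\succeq A_j(Q_j+\alpha I)^{-1}A_j^T-o(1)I$$
for these atoms. Discard $Z$ at all other atoms, and replace the factor $k$ in the last term of $\nabla^2F_a$ by $\kappa$. This gives $\nabla^2F_a\succeq K-o(1)I\succeq2\mu I$.

Each term from $T^0$ is its weight times a maximum over $\tau$ of the functions $-k^{-1}\ln(1+kf(x,\tau)+d(t,\tau)^2)$. Their Hessians have norm at most $C/k$. So $F$ is strongly convex with modulus $\mu$ for large $k$, and it is $C^2$ if every $T_i\subset T^0$ is a point. Finally, by (11), all minimizers over $B$ lie in the ball $|x-x^*|<\eta/k$ if $\delta$ is small. Hence $\hat x$ is unique. □

## 7. Examples

**The indices must move, and the factor $1/k$ is sharp.** Let
$$f_0=x_2-x_1^2/4,\qquad f=x_2+tx_1+t^2/2,\qquad T=[-1,1].$$
At $x^*=0$ we have $u^*=\delta_0$, $y^THy=-y_1^2/2$ and $\sigma(y)=y_1^2$. So B1–B3, A1 and A2 hold. With $f$ in place of $f_k$, the function (8) at $u^*$ would be $x_2-x_1^2/4-k^{-1}\ln(kx_2+1)$. This has no local minimum at $x^*$ for any $k$.

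For our method, take $u=\delta_t$ with $t$ small and $k$ large. Equations (7) and (10) give $\hat u=\delta_\tau$, with $(k+2)\tau=2t-k\hat x_1$ and $\hat x_1=-2\tau$. Therefore
$$\|\hat w-w^*\|=\frac2{k-2}\|w-w^*\|,\qquad|\hat x_1|=\frac4{k-2}\|w-w^*\|.$$

**A continuum of active constraints.** Keep $f_0$, let $x\in\mathbf R^3$, and let $T$ be the cylinder of points $(t,\varphi)$ with $|t|\le1$ and $\varphi$ an angle. Put
$$f=x_2+x_3\cos\varphi+e^{\sin\varphi}\,tx_1+t^2/2.$$
At $x^*=0$ the whole circle $t=0$ is active, the multiplier is not unique, and $\min_Tf$ is not differentiable. Let $u^*$ have mass $1/2$ at each of $(0,0)$ and $(0,\pi)$. Then $Y$ is the $x_1$-axis and $\sigma(y)=y_1^2$. So B1–B3 and A2 hold, and Theorems 5.1 and 5.3 apply.

**Neither B1 nor B2 can be omitted.** Minimize $x$ subject to $x+t^4\ge0$ on $[-1,1]$. Here B2 and B3 hold and B1 fails. Starting from one atom at $t^0\ne0$, the method gives $u^s=\delta_{t^s}$ for $s\ge1$, with
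$$t^{s+1}+2k(t^{s+1})^3=t^s.$$
Next, minimize $x^2/2$ subject to $x\ge0$. Here B1 and B3 hold and B2 fails. Starting from $u^0>0$, the method gives
$$u^{s+1}(1+ku^{s+1})=u^s.$$
In both cases the ratio of successive multiplier errors tends to one for every fixed $k$.
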